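# CONTINUOUS, SYMMETRIC AND HEREDITARY ORTHOGONALIZATION OF VECTORS

Claude

*Autonomous unpublished manuscript*

Transformations are considered that turn any finite set of linearly independent real vectors \(x_i\) into orthonormal components \(u_i\) with \(x_i'u_i>0\), using a linear map that depends only on the inner products of the vectors. Three properties are required: continuity, symmetry in the vectors, and heredity. Heredity means that if some components are regressed out and the remaining vectors are transformed afresh, they receive the same components as before. No optimality is assumed. We show that a transformation has these properties if and only if it maximizes \(\sum g\{(x_i'u_i)^2\}\) for a concave, strictly increasing function \(g\), or is a limit of transformations that do. If a common rescaling of the vectors must also have no effect, only the power criteria with exponent at most 2 and their lexicographic max-min limit remain, with the cos-square transformation at one end of the range. If separate rescalings must have no effect, exactly one transformation remains, and it maximizes the product of the cosines.

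*AMS subject classifications:* Primary 62H99; secondary 15A23.

*Keywords and phrases:* Admissibility, cos-square, heredity, orthogonal components, principal submatrix, whitening.

## 1. Introduction.

Suppose a rule is wanted for replacing linearly independent real \(n\times1\) vectors \(x_1,\ldots,x_m\) by orthonormal components \(u_1,\ldots,u_m\), with \(u_i\) standing in for \(x_i\). Put \(X=(x_1,\ldots,x_m)\), \(U=(u_1,\ldots,u_m)\) and \(G=X'X\). Following Garthwaite, Critchley and Mubwandarikwa (undated), henceforth GCM, we require that

1. \(U=XA\) for an \(m\times m\) matrix \(A\);
2. \(U'U=I\);
3. \(x_i'u_i>0\) for every \(i\).

By a *transformation* we mean a rule that specifies such an \(A\) as a function of \(G\), for every \(m\ge1\) and every positive-definite \(G\). The cos-square transformation of GCM [see also Garthwaite et al. (2012)] maximizes \(\sum(x_i'u_i)^2\). GCM note that other powers could be used, and they prefer the square because of its behaviour when a vector is duplicated. This leaves a prior question. Why should a sum be maximized at all, and which sums are reasonable?

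The cos-square transformation has three properties that can be stated without mentioning a criterion.

(a) *Continuity.* \(A\) is a continuous function of \(G\).

(b) *Symmetry.* Permuting the vectors permutes the components in the same way.

(c) *Heredity.* Let \(S\) be a non-empty set of indices and form the residuals \(x_i-\sum_{j\notin S}(u_j'x_i)u_j\), \(i\in S\). If these are linearly independent, then transforming them gives \(u_i\), \(i\in S\).

Thus an analyst who accepts some of the components and regresses them out has no reason to revise the others. We will call a transformation with properties (a)–(c) *coherent*, and our purpose is to find all coherent transformations.

Call \(g:(0,\infty)\to\mathbb R\) a *criterion* if it is concave and strictly increasing. Let \(T_g\) be the transformation that maximizes

\[
\phi_g=\sum_{i=1}^m g\{(x_i'u_i)^2\}\tag{1}
\]

subject to conditions 1–3. The main result is that the coherent transformations are exactly the \(T_g\) and their limits. Minimal adjustment is therefore a consequence of coherence: a coherent transformation never misses a chance to move one component closer to its vector without moving another further away. Squares also enter of their own accord, since it is as a function of \((x_i'u_i)^2\) that the summand must be concave.

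The earlier work that we know of takes an optimality criterion as given. Maximizing \(\sum x_i'u_i\) yields the symmetric orthogonalization \(A=G^{-1/2}\) [Löwdin (1950), Johnson (1966)]. Kessy et al. (2018) match five standard transformations to criteria or to constraints on the form of \(U'X\). Maximizing a weighted sum of the \((x_i'u_i)^2\) is the problem of discriminating between pure quantum states [Belavkin (1975), Yuen et al. (1975), Mochon (2006)], where Tyson (2009) characterizes one weighting by asymptotic optimality.

The idea behind heredity comes from economics, where it is called consistency or stability. Lensberg (1987) derives additive criteria for bargaining solutions from it, and Young (1987) does so for rules that divide a fixed amount. In those theorems efficiency is assumed or built into the problem. Here it must be proved, and the choice is among rotations, which have \(m(m-1)/2\) degrees of freedom. Our main tool is the near-duplication of vectors that GCM studied, but we assume nothing about its effect.

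Section 2 constructs the transformations \(T_g\) and examines their limits. Section 3 gives the characterization, and Section 4 applies it to transformations that are unaffected by changes of scale. The proof of the characterization is in an appendix.

## 2. The transformations.

It is convenient to work with \(E=U'X=A^{-1}\), so that \(X=UE\) and \(E'E=G\). Write \(e_{ij}\) for the elements of \(E\), and put \(e_i=e_{ii}=x_i'u_i\). A square matrix \(E\) is *feasible* for \(G\) if \(E'E=G\) and its diagonal is positive. Feasible matrices correspond one-to-one to choices of \(U\) that satisfy conditions 1–3.

We regard a transformation \(T\) as the map \(G\mapsto E\) and write \(\mathcal E(T)\) for its range over all \(m\). Symmetry says that \(T(\Pi'G\Pi)=\Pi'T(G)\Pi\) for permutation matrices \(\Pi\). Let \(E_S\) be the principal submatrix of \(E\) on \(S\). The residuals in (c) have coordinate matrix \(E_S\) in the basis \(u_i\), \(i\in S\). Hence heredity says that every non-singular principal submatrix of a member of \(\mathcal E(T)\) is a member. Matrix norms are Frobenius norms.

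A *slope* of a criterion at a point is any number in the closed interval between its right and left derivatives there. Slopes are positive, and \(g'\) will denote the right derivative. Call \(E\) *\(g\)-balanced* if its diagonal is positive and \(E\,\mathrm{diag}(\gamma_1e_1,\ldots,\gamma_me_m)\) is symmetric and positive-definite, where each *weight* \(\gamma_i\) is a slope of \(g\) at \(e_i^2\). The symmetry condition is

\[
\gamma_je_je_{ij}=\gamma_ie_ie_{ji}.\tag{2}
\]

Principal submatrices of a \(g\)-balanced matrix are \(g\)-balanced.

Suppose \(E'E=G\), \(W\) is a positive diagonal matrix, and \(EW\) is symmetric and positive-definite. Then \(EW=(WGW)^{1/2}\). Now \(WGW\) lies between \(\lambda_{\min}(G)W^2\) and \(\lambda_{\max}(G)W^2\) in the semidefinite order, and the square root preserves that order. Hence

\[
\lambda_{\min}(G)^{1/2}\le e_i\le\lambda_{\max}(G)^{1/2}.\tag{3}
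\]

For positive weights, the following lemma is the known optimality condition for discriminating pure states [Belavkin (1975), Mochon (2006)]. We need to allow zero weights.

**Lemma 1.** *Let \(E\) and \(\tilde E\) be feasible for \(G\). Suppose \(\gamma_i\ge0\) for all \(i\) and \(M=E\,\mathrm{diag}(\gamma_ie_i)\) is symmetric and positive-semidefinite. Then*

\[
\sum\gamma_i\tilde e_i^2\le\sum\gamma_ie_i^2.\tag{4}
\]

*Suppose equality holds. Let \(S=\{i:\gamma_i>0\}\) and let \(\bar S\) be its complement. Then \(\tilde e_i=e_i\) for \(i\in S\), and \(E_{\bar S}\) and \(\tilde E_{\bar S}\) are feasible for the same positive-definite matrix. If these two submatrices are equal, or \(\bar S\) is empty, then \(\tilde E=E\).*

**Proof.** We have \(\tilde E=QE\) with \(Q\) orthogonal. Let \(q_i'\) and \(\iota_i'\) be the \(i\)th rows of \(Q\) and \(I\). Then \(q_i'M\iota_i=\gamma_ie_i\tilde e_i\) and \(\iota_i'M\iota_i=\gamma_ie_i^2\). The Cauchy–Schwarz inequality gives \(\gamma_i\tilde e_i^2\le q_i'Mq_i\) for \(i\in S\), and this is trivial for \(i\in\bar S\). The right-hand sides sum to \(\mathrm{trace}(M)\), giving (4).

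The columns of \(M\) indexed by \(\bar S\) vanish, so those rows also vanish. Hence \(E\) is block-triangular, \(E_S\) and \(E_{\bar S}\) are non-singular, and \(M_S\) is positive-definite.

Suppose equality holds in (4). For \(i\in\bar S\) we have \(q_i'Mq_i=0\), so \(q_i\) vanishes on \(S\). As \(Q\) is orthogonal, it is therefore block-diagonal. For \(i\in S\), equality in the Cauchy–Schwarz inequality gives \(q_i=\pm\iota_i\), and the sign is positive because \(\tilde e_i>0\). Thus \(Q_S=I\) and \(\tilde E_{\bar S}=Q_{\bar S}E_{\bar S}\), and the remaining assertions follow. □

**Theorem 1.** *For each criterion \(g\) and each positive-definite \(G\), exactly one feasible matrix is \(g\)-balanced. It is the unique maximizer of \(\phi_g\), so \(T_g\) is well defined.*

**Proof.** Let \(E\) be feasible and \(g\)-balanced, and let \(\tilde E\ne E\) be feasible. Concavity and Lemma 1 give

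\[
\sum g(\tilde e_i^2)-\sum g(e_i^2)\le\sum\gamma_i(\tilde e_i^2-e_i^2)<0.
\]

It remains to show existence, for which we adapt the updating step in the algorithm of GCM. Fix \(h>0\). For \((c_1,\ldots,c_m)\) in the cube defined by the bounds in (3), put

\[
\gamma_i=\{g(c_i^2+h)-g(c_i^2)\}/h,\qquad W=\mathrm{diag}(\gamma_ic_i),\qquad E=(WGW)^{1/2}W^{-1}.
\]

Then \(E'E=G\) and, by (3), the diagonal of \(E\) lies in the cube. Brouwer's fixed point theorem gives a point at which \(e_i=c_i\) for all \(i\). Let \(h\to0\) along a sequence for which these \(c_i\) and \(\gamma_i\) converge. In the limit \(\gamma_i\) is a slope of \(g\) at \(e_i^2\), so \(E\) is \(g\)-balanced. □

The next lemma gives control that is uniform in the criterion.

**Lemma 2.** *Let \(g_1,g_2,\ldots\) be criteria, and suppose \(g_r\)-balanced matrices \(E_r\) converge to a non-singular matrix \(E\). Let \(\tilde E\) be feasible for \(E'E\). Then \(\tilde E=E\) if either*

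(i) *\(\tilde e_i\ge e_i\) for all \(i\), or*

(ii) *\(\tilde E\) is the limit of \(g_r\)-balanced matrices \(\tilde E_r\).*

**Proof.** By (3), \(E\) has a positive diagonal. In case (i), multiply \(g_r\) by a constant so that the largest weight of \(E_r\) is 1. Along a subsequence the weights converge to numbers \(\gamma_i\ge0\), not all zero. Lemma 1 applies, and (i) forces equality in (4).

In case (ii), make the largest of the \(2m\) weights of \(E_r\) and \(\tilde E_r\) equal to 1, and take limits \(\gamma_i\) and \(\tilde\gamma_i\) along a subsequence. Interchanging \(E\) and \(\tilde E\) if necessary, some \(\gamma_i\) is positive. By Lemma 1, both

\[
\sum\gamma_i(e_i^2-\tilde e_i^2)\quad\text{and}\quad\sum\tilde\gamma_i(\tilde e_i^2-e_i^2)
\]

are non-negative. Their sum is at most 0, since concavity gives \((\gamma_i-\tilde\gamma_i)(e_i^2-\tilde e_i^2)\le0\). Again equality holds in (4).

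In either case \(\bar S\) has fewer than \(m\) elements. If it is not empty, then \(E_{\bar S}\) and \(\tilde E_{\bar S}\) satisfy the same hypotheses as \(E\) and \(\tilde E\). Induction on \(m\) and Lemma 1 give \(\tilde E=E\). □

We write \(T_{g_r}\to T\), and call \(T\) a *limit*, if \(T_{g_r}(G)\to T(G)\) for every \(m\) and every \(G\). A transformation is *admissible* if, for every \(G\), no feasible \(\tilde E\) other than \(E=T(G)\) has \(\tilde e_i\ge e_i\) for all \(i\).

**Theorem 2.** *Every sequence \(T_{g_r}\) has a convergent subsequence. If \(T_{g_r}\to T\), then*

(i) *every non-singular limit point of a sequence of \(g_r\)-balanced matrices belongs to \(\mathcal E(T)\), and*

(ii) *\(T\) is a coherent and admissible transformation.*

*In particular, each \(T_g\) is coherent.*

**Proof.** The maps \(T_g\) are pointwise bounded, as \(\|T_g(G)\|^2=\mathrm{trace}(G)\). They are also equicontinuous. Otherwise there would be criteria \(g_r\) and matrices \(G_r\to G\) for which \(T_{g_r}(G_r)\) and \(T_{g_r}(G)\) have different limits. Both limits are feasible for \(G\) by (3), contradicting Lemma 2(ii). The Arzelà–Ascoli theorem and a diagonal argument over \(m\) now give a convergent subsequence. Equicontinuity also shows that convergence is uniform on compact sets.

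A limit \(T\) has feasible values by (3), and it is continuous. It is symmetric because each \(T_g\) is, by uniqueness in Theorem 1. If \(g_r\)-balanced matrices \(E_r\) tend along a subsequence to a non-singular \(E\), then \(E_r=T_{g_r}(E_r'E_r)\to T(E'E)\), giving (i). Applying (i) to the principal submatrices of \(T_{g_r}(G)\) gives heredity. Admissibility is Lemma 2(i). □

The nature of a limit depends on the ratios \(\rho_r(s,t)=g_r'(t)/g_r'(s)\), which lie in \((0,1]\) for \(0<s<t\).

**Lemma 3.** *Suppose \(T_{g_r}\to T\).*

(i) *If \(0<a<d\) and \(\rho\) is a limit point of \(\rho_r(a^2,d^2)\), then \(\mathcal E(T)\) contains*

\[
\begin{pmatrix}a&a/2\\ \rho d/2&d\end{pmatrix}.\tag{5}
\]

(ii) *If \(\liminf_r\rho_r(s,t)>0\) for all \(s<t\), then \(T=T_g\) for some criterion \(g\).*

**Proof.** With \(\rho_r(a^2,d^2)\) in place of \(\rho\), the matrix (5) is \(g_r\)-balanced and has determinant at least \(3ad/4\). Hence (i) follows from Theorem 2(i).

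For (ii), normalize so that \(g_r(1)=0\) and \(g_r'(1)=1\). On each compact interval the slopes are then bounded away from 0 and \(\infty\), uniformly in \(r\). Hence a subsequence of the \(g_r\) converges to a criterion \(g\), uniformly on compact intervals. As \(T_{g_r}(G)\) maximizes \(\phi_{g_r}\), its limit \(T(G)\) maximizes \(\phi_g\). □

## 3. The characterization.

Say that a transformation *shares adjustment* if, whenever \(m=2\) and \(x_1'x_2\ne0\), neither \(u_i\) is a multiple of its \(x_i\). Equivalently, no \(2\times2\) member of \(\mathcal E(T)\) has exactly one zero off-diagonal element. The following converse to Theorem 2 is proved in the appendix.

**Theorem 3.** *Let \(T\) be a transformation.*

(i) *\(T\) is coherent if and only if \(T_{g_r}\to T\) for some sequence of criteria. In particular, every coherent transformation is admissible.*

(ii) *\(T\) is coherent and shares adjustment if and only if \(T=T_g\) for some criterion \(g\).*

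(iii) *Criteria \(g\) and \(h\) give the same transformation if and only if \(h=\alpha g+\beta\) for constants \(\alpha>0\) and \(\beta\).*

**Remarks on the characterization**

1. Neither symmetry nor heredity can be dropped. The Gram–Schmidt transformation satisfies (a) and (c) but not (b). Section 4.2 gives transformations that satisfy (a) and (b) but not (c).

2. Limits are needed in part (i). Section 4.1 gives a coherent transformation that does not share adjustment.

3. No differentiability is assumed, and \(g\) may have corners. Nor is it assumed that orthogonal vectors keep their directions, or that reversing \(x_i\) reverses \(u_i\). These facts follow from part (i).

4. To determine a transformation on \(m\) vectors, the proof uses its behaviour on larger sets. We make no claim about rules that are defined only for a bounded number of vectors, or about complex vectors.

## 4. Applications.

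### 4.1. A common change of scale.

Call \(T\) *homogeneous* if multiplying \(X\) by a positive constant leaves \(U\) unchanged. Equivalently, \(\mathcal E(T)\) is closed under multiplication by positive constants.

For real \(\nu\le2\), let \(T_\nu\) be the transformation with criterion \(t^{\nu/2}/\nu\), taking \(\log t\) when \(\nu=0\). Then \(T_2\) is the cos-square transformation and \(T_1\) is symmetric orthogonalization. Let \(T_{-\infty}\) maximize the smallest of the \(x_i'u_i\), then the second smallest, and so on. Its first step corresponds to minimax state discrimination [D'Ariano et al. (2005)]. Power criteria and their lexicographic limit are familiar in welfare economics [Moulin (1988)].

**Theorem 4.** *\(T_{-\infty}\) is well defined, and the coherent homogeneous transformations are exactly the \(T_\nu\) with \(-\infty\le\nu\le2\).*

**Proof.** Suppose first that \(T_{g_r}\to T\) and that \(\rho_r(s,t)\to0\) for all \(s<t\). We show by induction on \(m\) that \(E=T(G)\) is the unique lexicographic optimum. Let \(\tilde E\) be feasible, and suppose that its diagonal, arranged in increasing order, is lexicographically at least that of \(E\). Form limiting weights \(\gamma_i\) as in the proof of Lemma 2(i). Since \(\rho_r\to0\), these weights vanish except where \(e_i\) is smallest, and there \(\tilde e_i\ge e_i\). So equality holds in (4), and \(\tilde e_i=e_i\) on \(S\). Deleting these common values preserves the lexicographic comparison. By heredity and induction \(\tilde E_{\bar S}=E_{\bar S}\), so \(\tilde E=E\).

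Applying this to a convergent subsequence for the criteria \(g_r(t)=-t^{-r}\) shows that \(T_{-\infty}\) is well defined and coherent. Every \(T_\nu\) is homogeneous by its definition.

Now let \(T\) be coherent and homogeneous, and take \(T_{g_r}\to T\) from Theorem 3. If all the ratios \(\rho_r(s,t)\) tend to 0, then \(T=T_{-\infty}\). Otherwise \(\mathcal E(T)\) contains a matrix \(E\) of the form (5) with \(\rho>0\). For each \(\lambda>0\) we have \(T_{g_r}(\lambda^2E'E)\to\lambda E\), so by (2) the ratio \(\gamma_2/\gamma_1\) of the corresponding weights tends to \(\rho\). Concavity gives

\[
\liminf_r\rho_r(s,t)\ge\rho\qquad\text{whenever }\lambda^2a^2<s<t<\lambda^2d^2.
\]

Any interval \([s,t]\) splits into finitely many intervals of this kind, and the ratios multiply. Hence \(T=T_g\) by Lemma 3(ii).

By homogeneity, \(t\mapsto g(\lambda t)\) gives the same transformation as \(g\). Theorem 3(iii) then gives \(g'(\lambda t)g'(1)=g'(\lambda)g'(t)\). A positive non-increasing solution of this equation is proportional to \(t^{\nu/2-1}\) for some \(\nu\le2\), so \(T=T_\nu\). □

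For \(T_{-\infty}\) we have \(\rho=0\) in (5), so this transformation does not share adjustment.

GCM contemplate maximizing \(\sum(x_i'u_i)^\nu\) for any \(\nu\ge1\). For \(\nu>2\) no coherent transformation does so, however ties are broken. The reason is that every coherent transformation produces a matrix (5) with \(a<d\) and \(\rho\le1\). For that matrix to be stationary under rotations we would need \(a^{\nu-1}e_{21}=d^{\nu-1}e_{12}\), that is, \(\rho=(d/a)^{\nu-2}>1\).

### 4.2. Separate changes of scale.

When variables are measured in unrelated units, one may ask that \(U\) be unchanged when each \(x_i\) is multiplied by its own positive constant. Call such a transformation *unit-free*. The next theorem is a counterpart of the characterization of Nash's bargaining solution by Lensberg (1988), but with no assumption of efficiency.

**Theorem 5.** *Exactly one transformation is coherent and unit-free. It is \(T_0\), which maximizes the product of the cosines, \(\prod_i(x_i'u_i/\|x_i\|)\).*

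**Proof.** A transformation is unit-free if and only if \(\mathcal E(T)\) is closed under post-multiplication by positive diagonal matrices \(C\). By Theorem 1, \(\mathcal E(T_0)\) consists of the matrices \(RC\), where \(R\) is a positive-definite correlation matrix. So \(T_0\) is unit-free.

Conversely, a coherent unit-free transformation is some \(T_\nu\), by Theorem 4. Every such \(R\) is \(g\)-balanced for every \(g\), so \(R\), and hence \(RC\), belongs to \(\mathcal E(T_\nu)\). Take \(r_{12}\ne0\) and \(c_1<c_2\). For finite \(\nu\), equation (2) gives \(c_1^\nu=c_2^\nu\), so \(\nu=0\). For \(\nu=-\infty\), passing to the limit in (2) gives \(e_{21}=0\), which is false. □

The usual way to obtain a unit-free transformation is to scale each vector to unit length and then apply \(T_1\) or \(T_2\). Kessy et al. (2018) recommend the former when minimal adjustment is the aim, and GCM recommend the latter. Both procedures are continuous and symmetric, but neither is hereditary.

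To see this, take \(m=3\), \(r_{12}=r_{13}=1/2\) and \(r_{23}=0\), and choose \(C\) so that the columns of \(RC\) have unit length. Then \(c_1\ne c_2\), so \(RC\) belongs to \(\mathcal E(T_0)\) but not to \(\mathcal E(T_1)\) or \(\mathcal E(T_2)\). Both procedures therefore differ from \(T_0\), and Theorem 5 applies.

## APPENDIX A: PROOF OF THEOREM 3

Let \(T\) be coherent. Matrices in \(\mathcal E(T)\) will be called *members*, and \(\mathcal E_m\) denotes the set of \(m\times m\) members. We use three immediate facts.

- \(T\) is a homeomorphism from the positive-definite \(m\times m\) matrices onto \(\mathcal E_m\), with inverse \(E\mapsto E'E\).
- A non-singular limit of members is a member.
- If a permutation matrix commutes with \(G\), then it commutes with \(T(G)\).

We also use two results from topology [Dold (1972, Chapter IV)]. The first is invariance of domain: a continuous injection between topological manifolds of equal dimension, without boundary, has open image. The second concerns a continuous map from an open subset of a Euclidean space into a connected open subset of the same space. If inverse images of compact sets are compact, then the Brouwer degree is the same over every point of the target. If that degree is non-zero, the map is onto.

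**Proposition 1.** *Every positive-definite matrix that commutes with all permutation matrices is a member. All principal minors of members are non-negative.*

**Proof.** The case \(m=1\) is clear. For \(m\ge2\), let \(J\) be the matrix of ones and put \(G=\alpha^2(I-J/m)+\beta^2J/m\), with \(\alpha,\beta>0\). Then \(T(G)\) commutes with all permutation matrices, so it equals \(\pm\alpha(I-J/m)\pm\beta J/m\). By continuity the signs do not depend on \(\alpha\) and \(\beta\). The diagonal is positive for all \(\alpha\) and \(\beta\), so both signs are positive.

In particular \(I\) is a member. As \(\mathcal E_m\) is connected, all members have positive determinant. Heredity gives the last assertion. □

We next replace each vector by a group of exchangeable vectors. Fix integers \(k_1,\ldots,k_m\ge2\) and divide \(\sum k_i\) indices into groups of these sizes. Let \(Z\) be the matrix whose \(i\)th column is the indicator of group \(i\), and put \(K=Z'Z=\mathrm{diag}(k_i)\). Let \(P_i\) equal \(I-J/k_i\) on group \(i\) and zero elsewhere. For any \(m\times m\) matrix \(E\) and any \(\Delta=\mathrm{diag}(\delta_i)\), define

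\[
E^*=Z(E-\Delta)Z'+\sum\alpha_iP_i,\qquad\alpha_i=k_i\delta_i/(k_i-1).\tag{6}
\]

Selecting one index from each group gives \(E\) as a principal submatrix of \(E^*\). The map \((E,\Delta)\mapsto E^*\) is a linear bijection onto the space of matrices that commute with all permutations within groups. Since \(P_iZ=0\), the matrix \(E^*\) is non-singular if and only if \(E-\Delta\) and \(\Delta\) are non-singular, and

\[
(E^*)'E^*=Z(E-\Delta)'K(E-\Delta)Z'+\sum\alpha_i^2P_i.\tag{7}
\]

**Proposition 2.** *Suppose \(E\in\mathcal E_m\), every \(\delta_i\) is positive, and \(E-s\Delta\) is non-singular for \(0\le s\le1\). Then \(E^*\) is a member, and \(\delta_i\le e_i\) for all \(i\).*

**Proof.** Let \(\Omega\) be the set of pairs \((E,\Delta)\) that satisfy the hypotheses. It is open in \(\mathcal E_m\times(0,\infty)^m\), so it is a manifold of dimension \(m(m+1)/2+m\). It is connected, because we can shrink \(\Delta\) and then move \(E\) along any path in \(\mathcal E_m\) while \(\Delta\) stays small.

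Let \(\Omega_0\) be the subset on which \(E^*\) is a member. It is closed in \(\Omega\), since \(E^*\) is non-singular throughout \(\Omega\). It is non-empty, since \(E=I\) and \(\delta_i=1-1/k_i\) give \(E^*=I\).

To show that \(\Omega_0\) is open, consider the positive-definite matrices \(G\) that commute with all permutations within groups. These form an open subset of a vector space of dimension \(m(m+1)/2+m\). For each of them \(T(G)\) has the form (6), and \(G\mapsto(E,\Delta)\) is continuous and injective. Restrict this map to the open set on which every \(\delta_i>0\) and \(E-s\Delta\) is non-singular for \(0\le s\le1\). There \(E\) is a non-singular principal submatrix of \(T(G)\), so \(E\in\mathcal E_m\). Thus the restricted map takes values in \(\Omega\), and its image is exactly \(\Omega_0\). By invariance of domain \(\Omega_0\) is open, so \(\Omega_0=\Omega\).

Finally, the \(i\)th diagonal block of \(E^*\) has determinant \(k_i(e_i-\delta_i)\alpha_i^{k_i-1}\), which is non-negative by Proposition 1. □

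The next proposition gives a sign-symmetry property of the kind studied by Carlson (1967).

**Proposition 3.** *Let \(E\) be a member and put \(A=E^{-1}\). Every principal submatrix of \(E\) is a member and has positive determinant. Also \(a_{ii}>0\), \(a_{ij}a_{ji}\ge0\) and \(e_{ij}e_{ji}\ge0\). In consequence,*

\[
|e_{ij}|\le|e_{ij}+e_{ji}|.\tag{8}
\]

**Proof.** Let \(\Delta\ne0\) be diagonal and non-negative. We claim that \(E-s\Delta\) is singular for some \(s>0\). If not, scale \(\Delta\) so that some \(\delta_i>e_i\), and then add a small positive multiple of \(I\). The resulting pair contradicts Proposition 2.

Take \(\delta_i=1\) and the other elements of \(\Delta\) zero. Then \(\det(I-sA\Delta)=1-sa_{ii}\), so \(a_{ii}>0\). Deleting row and column \(i\) of \(E\) therefore leaves a non-singular matrix, which is a member. By induction every principal submatrix is a member.

Next take \(\delta_i=1/a_{ii}\), \(\delta_j=1/a_{jj}\) and the other elements zero. Then

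\[
\det(I-sA\Delta)=(1-s)^2-s^2a_{ij}a_{ji}/(a_{ii}a_{jj}).
\]

This has a positive root, so \(a_{ij}a_{ji}\ge0\). Applying that result to the member \(E_{\{i,j\}}\) gives \(e_{ij}e_{ji}\ge0\). □

The following inequality is the source of concavity.

**Proposition 4.** *Suppose \(E=\begin{pmatrix}a&b\\c&d\end{pmatrix}\) is a member, with \(a<d\) and \(bc<a(d-a)\). Then \(|c|/d\le|b|/a\).*

**Proof.** We treat the case \(b,c\ge0\). When \(b,c\le0\), conjugate every \(2\times2\) matrix below by \(\mathrm{diag}(1,-1)\).

Suppose \(ac>bd\). Then \(c>b\) and \((d-a)(b+c)<(c-b)(a+d)\), so we can choose \(\kappa\) with

\[
(d-a)/(c-b)<\kappa<(a+d)/(b+c).
\]

For small \(\epsilon>0\), put

\[
z=a+\epsilon,\qquad t=b+\kappa\epsilon,\qquad p=\frac{z-a}{c+t},\qquad q=\frac{d-z}{b+t},
\]

and define \(\Delta\) by

\[
2\delta_1=a+z-(c-t)/q,\qquad2\delta_2=d+z-(t-b)/p.
\]

As \(\epsilon\to0\), we have \(\delta_1\to a-b(c-b)/(d-a)>0\) and \(2\delta_2\to a+d-\kappa(b+c)>0\).

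Let \(\tilde E=\begin{pmatrix}z&t\\t&z\end{pmatrix}\), \(F=E-\Delta\) and \(\tilde F=\tilde E-\Delta\). Put

\[
\Sigma=F+\tilde F=\begin{pmatrix}(c-t)/q&b+t\\c+t&(t-b)/p\end{pmatrix},\qquad L=\begin{pmatrix}0&-p\\q&0\end{pmatrix}.
\]

Multiplication shows that \(L\Sigma=F-\tilde F\), so \(2F=(I+L)\Sigma\) and \(2\tilde F=(I-L)\Sigma\). For small \(\epsilon\),

\[
pq\det\Sigma=\epsilon\{\kappa(c-t)-(d-z)\}>0.
\]

Hence \(F\) and \(\tilde F\) have positive determinants. Their off-diagonal elements are non-negative, so in each matrix the two diagonal elements have the same sign. Both signs are positive, because \(\Sigma\) has a positive diagonal, \(f_{22}>\tilde f_{22}\) and \(\tilde f_{11}>f_{11}\).

It follows that adding a non-negative diagonal matrix to \(F\) or \(\tilde F\) leaves the determinant positive. In particular \(\tilde E\) is positive-definite, and so is a member by Proposition 1. Both \((E,\Delta)\) and \((\tilde E,\Delta)\) satisfy the hypotheses of Proposition 2.

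The ratio \(p/q\) is positive, is continuous in \(\epsilon\), and tends to 0. We may therefore choose \(\epsilon\) to make it rational, and then choose integers \(k_1,k_2\ge2\) with \(k_1p=k_2q\). Now \(KL\) is skew-symmetric, so

\[
(I+L)'K(I+L)=(I-L)'K(I-L),
\]

and hence \(F'KF=\tilde F'K\tilde F\). By (7), the distinct members \(E^*\) and \(\tilde E^*\) are feasible for the same \(G\), which is impossible. □

We now show that unrelated members can be placed in a single larger member.

**Proposition 5.** *Let \(E_1,\ldots,E_r\) be members, and partition matrices conformably with \(\mathrm{diag}(E_1,\ldots,E_r)\). Let \(H\) be symmetric, with zero diagonal blocks and sufficiently small norm. Then some member \(E\) has diagonal blocks \(E_1,\ldots,E_r\) and satisfies \(e_{ij}+e_{ji}=h_{ij}\) outside these blocks.*

*If \(r=2\), \(E_1=E_2\), and \(H\) commutes with the permutation matrix \(\Pi\) that interchanges the two blocks, then \(E\) can be chosen to commute with \(\Pi\).*

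**Proof.** Let \(V\) be the space of symmetric matrices of the appropriate order. For the last assertion, let \(V\) be the subspace of those that commute with \(\Pi\).

For positive-definite \(G\in V\), write \(T(G)=D+N\), where \(D\) is its block-diagonal part. Define the continuous map

\[
\Psi(G)=D'D+N+N'\in V.
\]

The blocks of \(D\) are members by Proposition 3, so \(D'D\) determines \(D\). Also \(\|N\|\le\|N+N'\|\) by (8).

Let \(\mathcal W\) be the set of matrices \(Y+H\in V\) such that \(Y\) is block-diagonal and positive-definite, \(H\) has zero diagonal blocks, and \(\|H\|<\lambda_{\min}(Y)^{1/2}\). This set is open, and shrinking \(H\) to zero shows that it is connected. If \(\Psi(G)=Y+H\in\mathcal W\), then the singular values of \(T(G)\) lie between

\[
\lambda_{\min}(Y)^{1/2}-\|H\|\quad\text{and}\quad\lambda_{\max}(Y)^{1/2}+\|H\|.
\]

Hence compact subsets of \(\mathcal W\) have compact inverse images, and \(\Psi\) has constant degree over \(\mathcal W\).

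We evaluate the degree over \(I\). If \(\Psi(G)=I\), then \(D=I\) and \(N=0\), so \(G=I\). For \(G\) near \(I\), write \(T(G)=I+L\), where \(L\to0\) as \(G\to I\). Then \(G-I=L+L'+L'L\), and \(\|L\|\le\|L+L'\|\) by (8). Hence \(\|L\|=O(\|G-I\|)\), and

\[
\Psi(G)=I+L+L'+O(\|L\|^2)=G+O(\|G-I\|^2).
\]

On a small sphere about \(I\), the straight-line homotopy from \(\Psi\) to the identity map therefore avoids \(I\). So the degree is 1 and every point of \(\mathcal W\) is a value of \(\Psi\). Taking \(Y=\mathrm{diag}(E_1'E_1,\ldots,E_r'E_r)\) gives the result. □

The next identity has the form of Kolmogorov's criterion for a reversible Markov chain [Kelly (1979, Section 1.5)]. As in that setting, it will yield a set of weights.

**Proposition 6.** *If \(E\) is a member and \(i_1,\ldots,i_p\) are distinct indices, then*

\[
e_{i_1i_2}e_{i_2i_3}\cdots e_{i_pi_1}=e_{i_2i_1}e_{i_3i_2}\cdots e_{i_1i_p}.\tag{9}
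\]

**Proof.** Let \(B\) be a small diagonal matrix. Proposition 5 gives a member \(\begin{pmatrix}E&C\\C&E\end{pmatrix}\) with \(C+C'=2B\). Applying (8) to this member shows that \(C=B\).

Fix indices \(k\ne l\) and a real number \(\beta\). Take \(b_{kk}=\epsilon\beta\), \(b_{ll}=\epsilon\) and the other elements of \(B\) zero. Let \(S_1\) and \(S_2\) be index sets that each contain \(k\) and \(l\), and put \(M=E_{S_1}^{-1}\) and \(N=E_{S_2}^{-1}\).

Form the principal submatrix on \(S_1\) in the first block and \(S_2\) in the second. In its inverse, the two elements that link the two copies of \(k\) are

\[
-\epsilon(\beta m_{kk}n_{kk}+m_{kl}n_{lk})+O(\epsilon^2)\quad\text{and}\quad-\epsilon(\beta m_{kk}n_{kk}+m_{lk}n_{kl})+O(\epsilon^2).
\]

By Proposition 3 their product is non-negative, and \(m_{kk}n_{kk}>0\). Let \(\epsilon\to0\). The product of the two bracketed expressions is then non-negative for every \(\beta\), which forces

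\[
m_{kl}n_{lk}=m_{lk}n_{kl}.\tag{10}
\]

We prove (9) by induction on \(p\). It is trivial for \(p=2\). For \(p=3\), take \(S_1=\{k,l,j\}\) and \(S_2=\{k,l\}\). After cancelling determinants, (10) becomes

\[
(e_{kj}e_{jl}-e_{kl}e_j)e_{lk}=(e_{lj}e_{jk}-e_{lk}e_j)e_{kl},
\]

which gives (9).

Let \(p\ge4\). Suppose first that \(e_{ij}=0\) whenever \(i\) and \(j\) are distinct, non-adjacent indices of the cycle. Choose non-adjacent \(k\) and \(l\), and let \(S_1\) and \(S_2\) be the two arcs between them, end points included. Then \(E_{S_1}\) and \(E_{S_2}\) are tridiagonal when ordered along the arcs. A corner element of the inverse of a tridiagonal matrix of order \(h\) is the product along the corresponding off-diagonal, multiplied by \((-1)^{h-1}\) and divided by the determinant. So (10) is exactly (9).

Otherwise \(e_{kl}\ne0\) for some non-adjacent \(k\) and \(l\). We may assume that one side of (9) is non-zero and, reversing the cycle if necessary, that it is the left side. The step from \(k\) to \(l\), followed by the arc from \(l\) to \(k\), is a shorter cycle with non-zero product. By induction its reverse has the same product, so \(e_{lk}\ne0\). Now multiply the identities for the two shorter cycles on either side of this chord and cancel \(e_{kl}e_{lk}\). This gives (9). □

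**Proposition 7.** *Given members \(E_1,\ldots,E_r\) and \(\eta>0\), there are a single criterion \(g\) and \(g\)-balanced matrices \(\hat E_1,\ldots,\hat E_r\) with \(\|\hat E_k-E_k\|<\eta\) for all \(k\).*

**Proof.** List in order the distinct diagonal elements that occur in \(E_1,\ldots,E_r\). Choose a number strictly between each consecutive pair, and adjoin it as a further \(1\times1\) block, called a *separator*. By Proposition 5, all these blocks are the diagonal blocks of one member \(E\) in which \(e_{ij}+e_{ji}=\epsilon>0\) whenever \(i\) and \(j\) are in different blocks. These elements lie in \([0,\epsilon]\) by Proposition 3. For small \(\epsilon\), Proposition 4 therefore gives

\[
e_{ij}>0\quad\text{and}\quad e_{ji}/e_j\le e_{ij}/e_i\tag{11}
\]

whenever \(i\) and \(j\) are in different blocks and \(e_i<e_j\).

Draw an arrow from \(i\) to \(j\ne i\) whenever \(e_{ij}\ne0\), and give it the value

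\[
v_{ij}=e_ie_{ji}/(e_je_{ij})\ge0.
\]

By Proposition 6 the product of the values around any directed cycle is 1, and so is the product around any closed directed walk. Hence, in each strongly connected component of this graph, there are positive numbers \(\pi_i\) such that \(v_{ij}=\pi_j/\pi_i\) for all its arrows. An arrow between different components has no reverse, so its value is 0.

Number the components so that arrows between them run from lower to higher numbers. Let \(\ell(i)\) be the number of the component that contains \(i\), and put \(\gamma_i=\tau^{\ell(i)}\pi_i\) with \(\tau>0\). For arrows within a component, \(\gamma_j/\gamma_i=v_{ij}\). For the other arrows, \(\gamma_j/\gamma_i\to0\) as \(\tau\to0\).

For small \(\tau\), it follows from (11) that \(\gamma_i\ge\gamma_j\) whenever \(e_i<e_j\) and \(i\) and \(j\) are in different blocks. Passing through a separator gives the same conclusion when they are in the same block. Hence there is a piecewise linear criterion \(g\) that has \(\gamma_i\) as a slope at \(e_i^2\) for every \(i\). To construct it, put knots at the distinct values of \(e_i^2\). To the right of each knot use the smallest weight attached to that knot, and to the left of the first knot use the largest weight of all.

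Finally, for each arrow from \(i\) to \(j\) between different components, replace \(e_{ji}=0\) by \(\gamma_je_je_{ij}/(\gamma_ie_i)\). The resulting matrix \(\hat E\) has the same diagonal as \(E\), satisfies (2), and tends to \(E\) as \(\tau\to0\). For small \(\tau\) its principal minors are positive, by Proposition 3. So the symmetric matrix \(\hat E\,\mathrm{diag}(\gamma_ie_i)\) is positive-definite, and \(\hat E\) is \(g\)-balanced. Its diagonal blocks supply the \(\hat E_k\). □

We can now prove the theorem. Choose a sequence of members \(E_1,E_2,\ldots\) that is dense in every \(\mathcal E_m\). Apply Proposition 7 to the first \(r\) of them, with \(\eta=1/r\), to obtain a criterion \(g_r\). By Theorem 2, a subsequence of the \(T_{g_r}\) converges to a coherent transformation \(\tilde T\), and every \(E_k\) belongs to \(\mathcal E(\tilde T)\). Thus \(\tilde T\) and \(T\) agree at the matrices \(E_k'E_k\). These are dense, so \(\tilde T=T\). Theorem 2 supplies the converse and admissibility, giving part (i).

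If \(T\) also shares adjustment, then no matrix (5) with \(\rho=0\) is a member. By Lemma 3(i), \(\liminf_r\rho_r(s,t)>0\) for all \(s<t\), so \(T=T_g\) by Lemma 3(ii). Conversely, each \(T_g\) is coherent, and it shares adjustment because the weights in (2) are positive. This gives part (ii).

Suppose \(T_g=T_h\), and let \(a^2<d^2\) be points at which both criteria are differentiable. The matrix (5) with \(\rho=g'(d^2)/g'(a^2)\) is \(g\)-balanced. By Theorem 1 it is then \(h\)-balanced, so \(\rho=h'(d^2)/h'(a^2)\). Hence \(h'/g'\) is constant outside a countable set, and integration gives \(h=\alpha g+\beta\) with \(\alpha>0\). The converse is clear from (1). This gives part (iii) and completes the proof. □

## REFERENCES

Belavkin, V. P. (1975). Optimal multiple quantum statistical hypothesis testing. *Stochastics* **1** 315–345.

Carlson, D. (1967). Weakly sign-symmetric matrices and some determinantal inequalities. *Colloq. Math.* **17** 123–129.

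D'Ariano, G. M., Sacchi, M. F. and Kahn, J. (2005). Minimax quantum-state discrimination. *Phys. Rev. A* **72** 032310.

Dold, A. (1972). *Lectures on Algebraic Topology.* Springer, Berlin.

Garthwaite, P. H., Critchley, F., Anaya-Izquierdo, K. and Mubwandarikwa, E. (2012). Orthogonalization of vectors with minimal adjustment. *Biometrika* **99** 787–798.

Garthwaite, P. H., Critchley, F. and Mubwandarikwa, E. (undated). Orthogonalization of vectors with minimal adjustment. Manuscript, The Open University.

Johnson, R. M. (1966). The minimal transformation to orthonormality. *Psychometrika* **31** 61–66.

Kelly, F. P. (1979). *Reversibility and Stochastic Networks.* Wiley, Chichester.

Kessy, A., Lewin, A. and Strimmer, K. (2018). Optimal whitening and decorrelation. *Amer. Statist.* **72** 309–314.

Lensberg, T. (1987). Stability and collective rationality. *Econometrica* **55** 935–961.

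Lensberg, T. (1988). Stability and the Nash solution. *J. Econom. Theory* **45** 330–341.

Löwdin, P.-O. (1950). On the non-orthogonality problem connected with the use of atomic wave functions in the theory of molecules and crystals. *J. Chem. Phys.* **18** 365–375.

Mochon, C. (2006). Family of generalized "pretty good" measurements and the minimal-error pure-state discrimination problems for which they are optimal. *Phys. Rev. A* **73** 032328.

Moulin, H. (1988). *Axioms of Cooperative Decision Making.* Cambridge Univ. Press.

Tyson, J. (2009). Error rates of Belavkin weighted quantum measurements and a converse to Holevo's asymptotic optimality theorem. *Phys. Rev. A* **79** 032343.

Young, H. P. (1987). On dividing an amount according to individual claims or liabilities. *Math. Oper. Res.* **12** 398–414.

Yuen, H. P., Kennedy, R. S. and Lax, M. (1975). Optimum testing of multiple hypotheses in quantum detection theory. *IEEE Trans. Inform. Theory* **21** 125–134.
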